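# The Batch Complexity of Top Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In top feasible arm identification (Katz-Samuels and Scott, 2019), an agent samples $K$ vector-valued arms in order to find the $m$ arms of largest reward among those whose means lie in a set $P$. We ask how many stages of sampling this takes. Suppose that the gaps are at least $T^{-1/2}$ and that the pulls are made in $B$ batches. For ranking alone, or for feasibility alone, elimination loses a factor of about $T^{1/B}$ relative to sequential sampling. We prove that for the two together, when $K\ge T$, the optimal loss is $T^{1/y_B}$ up to logarithmic factors and powers of $B$. Here $y_B=\sqrt B+O(1)$ is the value of an explicit linear program. Thus a single constraint squares the number of batches. We also determine the trade-off for smaller $K$. The lower bound holds for Gaussian arms in the plane, and our algorithm, TF-Batch, matches it for every $P$ and $m$.

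## 1 Introduction

Top feasible arm identification models experiments in which the best options must be chosen subject to a requirement that is itself learned from data. One example is the search for effective doses with acceptable toxicity, and another is the search for accurate workers who are fast enough. Katz-Samuels and Scott (2019) showed that its difficulty is governed by a quantity $H$, the cost of the cheapest way to certify the answer when each rejected arm may be dismissed as either suboptimal or infeasible. Their algorithm TF-LUCB nearly attains $H$.

TF-LUCB revises its plan after every one or two pulls, whereas clinical and crowdsourcing experiments usually run in a few stages. The same authors examined two more rigid designs. Settling feasibility first and ranking second can be arbitrarily wasteful. Round-robin elimination also did badly in their experiments, since an arm of low reward cannot be dropped before better arms are known to be feasible. This raises a question. Were these just poor designs, or does finding the cheapest certificate require more interaction than either of its ingredients?

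In this paper, we show that it requires quadratically more. Call the worst-case ratio of expected sample size to $H$ the *overhead* of an algorithm. If the gaps are at least $T^{-1/2}$, then $y$ batches give overhead about $T^{1/y}$ for either ingredient. For the combined problem with $K\ge T$, the number of batches necessary and sufficient for that overhead is $y^2+O(y)$.

We prove a lower bound and give an algorithm, and both are governed by the same system of inequalities. We therefore obtain the exact exponent of $T$ for every number of batches. For example, a second batch does not improve on the exponent of the first, and five batches achieve less than two do without the constraint. For $K$ between $T$ and a fixed power of $T$, polylogarithmic overhead takes $\Theta((\log T/\log\log T)^2)$ batches.

## 2 Related Work

Batched bandits were studied for regret by Perchet et al. (2016) and Gao et al. (2019). Limited adaptivity in identification was studied by Agarwal et al. (2017), Tao et al. (2019), and Karpov and Zhang (2020), among others. For unconstrained arms, a number of rounds logarithmic in the inverse gap gives nearly optimal gap-dependent sample complexity. Jin et al. (2024) need only a constant expected number of batches when the instance is fixed and the error probability tends to zero, which is a different regime from ours.

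The closest work is by Tuynman and Degenne (2025), who give a batch lower bound and a batched algorithm for general pure exploration, and illustrate them on best arm identification and thresholding. Their lower bound is at most logarithmic in the complexity of the instance. We show that combining these two tasks leads to a squared logarithm, up to $\log\log$ factors.

Constrained identification has been extended to fixed budgets (Faizal and Nair, 2022), Pareto sets (Kone et al., 2025), and separately sampled constraints (Cai and Kandasamy, 2025). Kone et al. also report that racing algorithms are inefficient. We know of no earlier batch lower bound that exploits the constraint.

Several of our tools are borrowed. The feasibility test is TestF-B of Katz-Samuels and Scott (2019). Charging pulls to a separating threshold comes from the analysis of LUCB (Kalyanakrishnan et al., 2012). Allocations inversely proportional to rank appear in Successive Rejects (Audibert et al., 2010), and our growing budget resembles Sequential Halving with doubling (Karnin et al., 2013; Jamieson and Talwalkar, 2016). Selection from intervals with a fixed number of queries per round was studied by Erlebach et al. (2021). Our lower bound uses random relabeling, as in Simchowitz et al. (2017), and one alternative instance per batch, as is usual in batched bandits.

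## 3 Problem Statement

**Notation.** Let $[K]=\{1,\dots,K\}$ and $z_+=\max(z,0)$. Distances are Euclidean, and $c,c'$ denote universal positive constants.

**Problem Parameters.** There are $K\ge2$ arms with distributions $\nu=(\nu_i)$ on $\mathbb R^D$ and means $\boldsymbol\mu_i$. A set $P$, a unit vector $\boldsymbol r$ and an integer $m\in[K]$ are given. We assume that $\|\boldsymbol\mu_i\|\le1/2$ and that $\partial P$ contains a point of norm at most $1/2$. Arm $i$ is *feasible* if $\boldsymbol\mu_i\in P$. Its reward is $\rho_i=\boldsymbol r^\top\boldsymbol\mu_i$ and its margin is $d_i=\operatorname{dist}(\boldsymbol\mu_i,\partial P)$.

Let $\rho_{(k)}$ be the $k$th largest reward of a feasible arm, or $-\infty$ if there is no such arm. Define
$$\mathrm{OPT}=\{i\text{ feasible}:\rho_i\ge\rho_{(m)}\},\qquad \mathrm{SUBOPT}=\{i:\rho_i<\rho_{(m)}\}.$$
A *valid partition* $(S,I)$ splits $\mathrm{OPT}^c$ into a set $S\subset\mathrm{SUBOPT}$ and a set $I$ of infeasible arms. Given such a partition, let
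$$h_i=\begin{cases}\max\{d_i^{-2},(\rho_i-\max_{j\in S}\rho_j)^{-2}\}& i\in\mathrm{OPT},\\ (\rho_{(m)}-\rho_i)^{-2}& i\in S,\\ d_i^{-2}& i\in I,\end{cases}$$
where the term involving $S$ is omitted if $S=\varnothing$. Set $H(\nu)=\min_{(S,I)}\sum_i h_i$. This is the quantity in Theorem 1 of Katz-Samuels and Scott (2019), and their TF-LUCB-B uses $DH$ pulls up to logarithmic factors. Note that $h_i\ge1$, so $H\ge K$.

For an integer $T$, let $\mathcal M_T$ consist of the instances in which every $d_i\ge T^{-1/2}$ and, if more than $m$ arms are feasible, $\rho_{(m)}-\rho_{(m+1)}\ge T^{-1/2}$. Let $\mathcal M_\infty=\bigcup_T\mathcal M_T$.

**Goal.** In a *batch*, the agent chooses how often to pull each arm and then sees the results. The choice, including the size of the batch, may depend on earlier batches and on internal randomness.

An algorithm is $\delta$-PAC on a class if, on each instance of the class, it returns OPT with probability at least $1-\delta$. It is $\delta$-PAC-EXPLANATORY if with that probability it returns both OPT and a valid partition. Its *overhead* is $\sup_\nu\mathbb E_\nu[\tau]/H(\nu)$, where $\tau$ is the number of pulls. We seek the best trade-off between overhead and number of batches.

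**Sub-Gaussian Assumption.** We assume that $\mathbb E\exp(\boldsymbol a^\top(\boldsymbol X-\boldsymbol\mu_i))\le\exp(\|\boldsymbol a\|^2/2)$ for $\boldsymbol X\sim\nu_i$ and all $\boldsymbol a$. An instance is *Gaussian* if $\nu_i=N(\boldsymbol\mu_i,I_D)$ for all $i$.

## 4 Lower Bounds

Fix a target overhead $C>1$ and write
$$x=\log_CK,\qquad y=\log_CT.$$

**Definition 1.** *A sequence $0=s_0\le s_1\le\dots\le s_B$ is $(x,y)$-stalling, of length $B$, if for every $t\in[B]$,*
$$\phi_t:=s_{t-1}+1+\sum_{q=0}^{t-2}(s_q+1-s_t)_+<y,\tag{1}$$
$$\psi_t:=\sum_{q=0}^{t-1}(s_q+1-s_t)_+\le x.\tag{2}$$
*Let $\beta(x,y)$ be the least $B$ for which no such sequence exists.*

To interpret this, suppose that after batch $t$ the data are still consistent with a certificate of cost $KC^{s_t}$. Batch $q+1$ can afford only about $KC^{s_q+1}$ pulls, which shrinks the set of unresolved arms of that certificate by a factor of $C^{(s_q+1-s_t)_+}$. Condition (1) says that the survivors are too numerous to receive $T$ pulls each in batch $t$. Condition (2) says that at least one survivor remains.

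**Theorem 1.** *Let $D=2$, $P=\mathbb R\times(-\infty,0]$, $\boldsymbol r=(1,0)$, $T\ge16$, $\delta\le0.1$, and $1\le m,B\le K/4$. Suppose that an $(x,y)$-stalling sequence of length $B$ exists. Let $\mathcal A$ be $\delta$-PAC on the Gaussian instances of $\mathcal M_T$, with overhead on them at most*
$$\frac{C}{4\cdot10^6B^{11}}.$$
*Then on one of these instances, $\mathcal A$ uses more than $B$ batches with probability at least $1/2$.*

The hard instance has $B$ tiers of infeasible arms, in decreasing order of reward. Each tier hides one nearly feasible arm among decoys of graded difficulty. After $t$ batches, the agent cannot exclude that the hidden arm of tier $t$ is feasible. If it were, all lower tiers could be dismissed cheaply as suboptimal. The agent must therefore keep its next batch small, and this keeps the arm of tier $t+1$ hidden. All proofs are in the supplemental material.

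The following lemma says how long this can continue.

**Lemma 1.** *Let $A(x,y)=y^2-(y-x)_+^2$. For $x>0$ and $y\ge1$,*
$$A(x,y)-y<\beta(x,y)\le A(x,y)+3y+1.$$

Informally, raising $s_t$ by one from the value $s$ takes about $2\min(x,y-s)$ batches, and $A$ is the integral of this quantity over $0\le s\le y$.

## 5 TF-Batch: An Algorithm with the Optimal Number of Batches

**Challenge.** The agent knows neither which certificate is cheapest nor how much it costs. TF-Batch indexes certificates by a reward threshold and works on all plausible thresholds at once. This is affordable because, as we will show, thresholds with few unresolved arms involve only a few arms altogether. The size of each batch is set by a lower estimate of $H$ that is computed from the data.

**Intervals.** Give arm $i$ the value $v_i=\rho_i$ if it is feasible and $v_i=-3$ otherwise. An arm is at *level* $n\ge1$ when it has been pulled
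$$M_n=\lceil1024\,n\,(D+\log(2Kn/\delta))\rceil$$
times. Let $\widehat{\boldsymbol\mu}$ be the mean of those pulls, $\widehat\rho=\boldsymbol r^\top\widehat{\boldsymbol\mu}$, and $\epsilon_n=1/(8\sqrt n)$. Put $J_{i,0}=[-3,1]$ and
$$J_{i,n}=\begin{cases}\{-3\}&\text{if }\operatorname{dist}(\widehat{\boldsymbol\mu},P)>\epsilon_n,\\ [\widehat\rho-\epsilon_n,\widehat\rho+\epsilon_n]&\text{if }\operatorname{dist}(\widehat{\boldsymbol\mu},P^c)>\epsilon_n,\\ [-3,\widehat\rho+\epsilon_n]&\text{otherwise.}\end{cases}$$
Let $[l_i(n),u_i(n)]=\bigcap_{k\le n}J_{i,k}$, except that at level $T$ the interval is replaced by its lower endpoint. We write $n_i$ for the current level and $[l_i,u_i]$ for the current interval.

To cover instances with fewer than $m$ feasible arms, we add $m$ dummies, whose intervals are fixed, distinct points of $(-3,-2)$. Arms and dummies together are called *items*.

**Thresholds.** A number $\theta$ is *plausible* if at most $m$ items have $l_i>\theta$ and at least $m$ items have $u_i>\theta$. Its unresolved arms, and the work spent on it so far, are
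$$U(\theta)=\{i:l_i\le\theta<u_i\},\qquad w(\theta)=\sum_{i\in[K]}\big|\{0\le n<n_i:\ l_i(n)\le\theta<u_i(n)\}\big|.$$

**Algorithm 1** TF-Batch

Input: $\delta\in(0,1)$, $C>1$, and $T\in\mathbb N\cup\{\infty\}$. Set $n_i=0$ for all $i$, and $W_0=K$. For $t=1,2,\dots$:

1. For each arm, let $p_i=\min\{|U(\theta)|:\theta\text{ plausible},\ i\in U(\theta)\}$, where $\min\varnothing=\infty$.
2. In one batch, raise each level $n_i$ to $\min\{T,\lceil CW_{t-1}/p_i\rceil\}$, unless it is already higher.
3. If a plausible $\theta$ has $U(\theta)=\varnothing$, return $\widehat O=\{i\in[K]:l_i>\theta\}$, $\widehat I=\{i\notin\widehat O:u_i=-3\}$, and the remaining arms as $\widehat S$.
4. Set $W_t=\max\{K,\ \min_{\theta\text{ plausible}}w(\theta)\}$.

If an interval or the set of plausible thresholds becomes empty, the algorithm halts with an arbitrary answer.

**Theorem 2.** *Let $P$, $\boldsymbol r$ and $m$ be arbitrary, and let $\nu\in\mathcal M_T$. With probability at least $1-\delta$, TF-Batch returns OPT and a valid partition, and its number of batches $b$ and number of pulls $\tau$ satisfy the following.*

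- *If $T<\infty$, then $b\le\beta(x,y)$.*
- *For every $T\le\infty$, $\ b\le(2x+1)(1+\log_C(2H/K))$.*
- *With $\bar n=\min(T,3CH)$,*
$$\tau\le c\,b\,C\,H\log(eK)\,\big(D+\log(2K\bar n/\delta)\big).$$

The key step of the proof is that the budgets $W_t=KC^{s_t}$ form a stalling sequence for as long as the algorithm runs. This is why the same function $\beta$ governs both theorems. The choice $T=\infty$ gives an algorithm that needs no prior bound on the gaps.

**Knowing the complexity.** If $H$ is given and we set $W_t=2H$ throughout, then $\lceil y\rceil$ batches suffice (see the end of Section B). The extra batches are thus the price of learning how hard the instance is.

## 6 Three Regimes

We now combine the bounds. Take $D,P,\boldsymbol r,m,T$ and $\delta$ as in Theorem 1. Let $\Gamma_B$ be the infimal overhead of a $\delta$-PAC algorithm on $\mathcal M_T$ that uses at most $B$ batches. Let $B^*(\Gamma)$ be the least number of batches with which overhead $\Gamma$ is attainable. Finally, define
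$$y_B=\min_{0=s_0\le\dots\le s_B}\ \max_{t\in[B]}\phi_t.$$
Each $\phi_t$ is convex and piecewise linear, so this is a linear program.

**Theorem 3.**

*(a) (Few batches.) If $K\ge\max(T,4B)$, then*
$$cB^{-11}\,T^{1/y_B}\le\Gamma_B\le c'B\,T^{1/y_B}\log K\,\log(K/\delta).$$
*Moreover, $\sqrt B-\frac32\le y_B\le\sqrt B+\frac12$.*

*(b) (Many batches.) Fix $\delta$, and let $\log\Gamma/\log\log(KT)$, $\log_\Gamma K$ and $\log_\Gamma T$ all tend to infinity. Then*
$$B^*(\Gamma)=(1+o(1))\,\frac{(\log T)^2-(\log(T/K))_+^2}{(\log\Gamma)^2}.$$

*(c) (Polylogarithmic overhead.) Fix $\delta$ and $a\ge6$, and let $T\le K\le T^{O(1)}$. Then*
$$B^*\big((\log T)^a\big)=\Theta\big((\log T/\log\log T)^2\big).$$

*The same statements hold for $\delta$-PAC-EXPLANATORY algorithms.*

For comparison, consider unconstrained top-$m$ identification, or the task of deciding the feasibility of every arm. Elimination brings every active arm to level $\lceil T^{t/B}\rceil$ in batch $t$. An arm with gap $g$ is settled once the level is of order $g^{-2}$, so it is oversampled by a factor $O(T^{1/B})$. Table 1 contrasts the exponents.

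| Batches $B$ | 1 | 2 | 3 | 4 | 5 | large $B$ |
|---|---|---|---|---|---|---|
| Ranking alone or feasibility alone (elimination) | 1 | 1/2 | 1/3 | 1/4 | 1/5 | $1/B$ |
| Top feasible arms (optimal) | 1 | 1 | 2/3 | 4/7 | 12/23 | $\sim1/\sqrt B$ |

Table 1: Exponent of $T$ in the overhead, for $K\ge T$.

## 7 Conclusion

We determined the trade-off between batches and samples in top feasible arm identification, with the exact exponent for each number of batches. Until a good arm is known to be feasible, the agent cannot tell which other arms deserve effort, and this squares the number of stages. Our bounds differ by logarithmic factors and powers of $B$. They therefore leave open how many batches are needed to match TF-LUCB up to a constant factor.

# Supplemental Material

## A Proof of Theorem 1

Let $\Gamma=C/(4\cdot10^6B^{11})$. We may assume that $\mathcal A$ begins by relabeling the arms uniformly at random, since this preserves both hypotheses.

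**Step 1: parameters.** Let $(s_t)$ be the stalling sequence and put $W_t=KC^{s_t}$. For $j\in[B]$, set $a_{j,0}=K$ and $n_{j,0}=1$. For $q\in[j]$, set
$$n_{j,q}=\frac{CW_{q-1}}{a_{j,q-1}},\qquad a_{j,q}=a_{j,q-1}\min\Big\{1,\frac{W_j}{CW_{q-1}}\Big\}.$$
Then $n_{j,q}$ is nondecreasing in $q$, and $a_{j,q}n_{j,q}\le W_j$ for $0\le q\le j$. Also $n_{j,j}=C^{\phi_j}$ and $a_{j,j}=KC^{-\psi_j}$. Conditions (1) and (2) therefore give
$$n_{j,j}<T,\qquad n_{j,j}\le W_j.$$
Let $d_{j,q}=\min\{1/4,n_{j,q}^{-1/2}\}$, so that $d_{j,q}\ge T^{-1/2}$ and $d_{j,q}^{-2}\le16n_{j,q}$. Let $z_j=(1-j/B)/4$.

**Step 2: instances.** The Gaussian instance $\nu$ has the following arms.

- For each $j\in[B]$, tier $j$ contains one *hidden* arm with mean $(z_j,d_{j,j})$. For each $0\le q<j$, it also contains $\lfloor a_{j,q}/(2B^2)\rfloor$ *decoys* with mean $(z_j,d_{j,q})$.
- There are $m-1$ arms with mean $(1/4,-1/4)$ and one *fallback* arm with mean $(-1/4,-1/4)$.
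- All other arms are *fillers*, with mean $(0,1/4)$.

There are at most $K/2$ decoys, and $m+B\le K/2$, so $K$ arms suffice. Exactly $m$ arms are feasible.

For $j\in[B]$, obtain $\nu^j$ from $\nu$ by moving the hidden arm of tier $j$ to $(z_j,-d_{j,j})$. This arm then replaces the fallback in OPT. Obtain $\nu^0$ from $\nu$ by replacing all tier arms by fillers. All of these instances belong to $\mathcal M_T$. We claim that
$$H(\nu^j)\le40B^2W_j\qquad(0\le j\le B).\tag{3}$$

For $j=0$, we have $H\le16K$. For $j\ge1$, let $S$ consist of the fallback and the tiers after $j$. Reward gaps between OPT and $S$ are at least $1/(4B)$. Hence the arms outside tiers $1,\dots,j$, together with the reward term of hidden arm $j$, contribute at most $16B^2K$. In tiers $1,\dots,j$, there are at most $B^2$ groups of decoys, each contributing at most $16W_j/(2B^2)$. The margins of the hidden arms in these tiers contribute at most $16BW_j$. Adding these terms proves (3).

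**Step 3: truncation.** Let $Q_t=400B^3\Gamma W_{t-1}$. Let $\mathcal A'$ run at most $B$ batches of $\mathcal A$, but *abort* just before batch $t$ if that batch would bring the total number of pulls above $Q_t$. Probabilities below refer to $\mathcal A'$.

For $0\le j<B$, let $E_j$ be the event of aborting just before batch $j+1$. Let $E_B$ be the event of stopping without aborting and returning $\mathrm{OPT}(\nu)$. Markov's inequality with (3), and the PAC property, give
$$\Pr\nolimits_{\nu^j}(E_j)\le\frac1{10B}\quad(j<B),\qquad\Pr\nolimits_{\nu^B}(E_B)\le\delta.\tag{4}$$

We realize each arm as an infinite sequence of observations and use the following standard fact. Suppose that an event is determined by the internal randomness, the other arms, and the first $n$ observations of one arm. Then moving the mean of that arm by a distance $d$ changes the probability of the event by at most $d\sqrt{n/(2\pi)}$. This follows from the total variation distance between two Gaussians.

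**Step 4: hidden arms are rarely pulled.** Let $\eta=1/(400B^4)$ and fix $j\in[B]$. Let $N(q)$ be the number of pulls of hidden arm $j$ in the first $q$ batches. For $q\in[j]$, define
$$F_q=\{N(k)\le\eta n_{j,k}\text{ for all }1\le k<q,\ \ N(q)>\eta n_{j,q}\}.$$
Batch $q$ is chosen before its results are seen. So $F_q$ depends on this arm only through its first $\lfloor\eta n_{j,q-1}\rfloor$ observations.

Let $\nu'$ be $\nu$ with this arm moved to $(z_j,d_{j,q-1})$. The distance moved is at most $n_{j,q-1}^{-1/2}$, so
$$\Pr\nolimits_\nu(F_q)\le\Pr\nolimits_{\nu'}(F_q)+\sqrt\eta.$$

Under $\nu'$, the arm is one of at least $a_{j,q-1}/(2B^2)$ identical arms. By the random relabeling, these have equal expected numbers of pulls. By truncation, the first $q$ batches contain at most $Q_q$ pulls. Markov's inequality and the identity $a_{j,q-1}n_{j,q}=CW_{q-1}$ yield
$$\Pr\nolimits_{\nu'}(F_q)\le\frac{2B^2Q_q}{\eta\,a_{j,q-1}n_{j,q}}=\frac{800B^5\Gamma}{\eta C}=:\gamma.$$
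Summing over $q$ gives $\Pr_\nu(N(j)>\eta n_{j,j})\le j(\gamma+\sqrt\eta)$.

**Step 5: conclusion.** The event $E_j\cap\{N(j)\le\eta n_{j,j}\}$ depends on hidden arm $j$ only through its first $\lfloor\eta n_{j,j}\rfloor$ observations. Passing from $\nu$ to $\nu^j$ moves that arm by at most $2n_{j,j}^{-1/2}$. Hence, for $j\in[B]$,
$$\Pr\nolimits_\nu(E_j)\le\Pr\nolimits_{\nu^j}(E_j)+(j+1)\sqrt\eta+j\gamma.$$
The event $E_0$ does not depend on the data, so it has the same probability under $\nu$ and $\nu^0$.

If $\mathcal A$ stops on $\nu$ within $B$ batches, then either it errs or one of $E_0,\dots,E_B$ occurs. By (4), the probability of this is at most
$$2\delta+\tfrac1{10}+2B^2\sqrt\eta+B^2\gamma\le0.2+0.1+0.1+0.08<\tfrac12.\qquad\blacksquare$$

## B Proof of Theorem 2

We need two counting lemmas. Throughout, $\psi_0=0$.

**Lemma 2.** *In every batch, $\sum_i1/p_i\le2\log(eK)$.*

*Proof.* Fix $a$ such that some arm has $p_i\le a$. For each such arm, choose a plausible threshold $\theta$ with $i\in U(\theta)$ and $|U(\theta)|\le a$. Let $\theta^-$ and $\theta^+$ be the smallest and largest thresholds chosen. All of these arms lie in
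$$\{i:u_i>\theta^-\}\setminus\{i:l_i>\theta^+\}.$$
By plausibility, the first set has at most $m+a$ items and the second has at least $m-a$. The second set is contained in the first, so at most $2a$ arms have $p_i\le a$. Thus the $k$th smallest $p_i$ is at least $k/2$. Sum over $k\in[K]$. $\blacksquare$

**Lemma 3.** *Let $0\le s_0\le\dots\le s_{n-1}\le Z-1$. Let $g>0$ be integrable on $[0,Z]$, with $g\ge\psi_t+\frac12$ on $I_t=[s_t,s_t+1)$ for each $t<n$. Then $n\le2\int_0^Zg$.*

*Proof.* Let $f=\sum_t\mathbf 1_{I_t}$. For $q<t$, the length of $I_q\cap I_t$ is $(s_q+1-s_t)_+$. Therefore
$$\int_0^Z\frac{f^2}{g}=\sum_t\Big(\int_{I_t}\frac1g+2\sum_{q<t}\int_{I_q\cap I_t}\frac1g\Big)\le\sum_t\frac{1+2\psi_t}{\psi_t+1/2}=2n.$$
By Cauchy–Schwarz, $n^2=(\int f)^2\le2n\int g$. $\blacksquare$

**Step 1: the good event.** The unit sphere has a $1/2$-net of size at most $5^D$. So for each arm and level,
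$$\Pr(\|\widehat{\boldsymbol\mu}-\boldsymbol\mu_i\|>\epsilon_n)\le5^De^{-M_n\epsilon_n^2/8}\le\frac{\delta}{4Kn^2}.$$
With probability at least $1-\delta$, none of these events occurs, and we assume this from now on.

Every $J_{i,n}$ then contains $v_i$. Hence the intervals of each arm are nonempty and nested, and $l_i\le v_i$. Once $n\ge d_i^{-2}$, we have $2\epsilon_n<d_i$, so one of the first two cases in the definition of $J_{i,n}$ applies. By nesting, the set of plausible thresholds and each set $U(\theta)$ shrink over time. Since each $w(\theta)$ is nondecreasing, so is $W_t$.

**Step 2: a cheap threshold stays plausible.** Let $(S,I)$ attain $H$. We first check that every $h_i\le T$. Suppose that $j\in S$ has $\rho_{(m)}-\rho_j<T^{-1/2}$. Then $j$ is infeasible. Moving it to $I$ lowers its own term and raises no other, which contradicts minimality. So all gaps between OPT and $S$ are at least $T^{-1/2}$, as are all margins.

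If $S\ne\varnothing$, let $\theta^*$ be the midpoint of $\max_{j\in S}\rho_j$ and $\rho_{(m)}$. Each $i\in\mathrm{OPT}\cup S$ then has $|\rho_i-\theta^*|\ge h_i^{-1/2}/2$. If $S=\varnothing$, choose $\theta^*\in(-3,-2]$ with exactly $m-|\mathrm{OPT}|$ dummies above it. In both cases, let $G^*$ consist of OPT and the dummies above $\theta^*$, so that $|G^*|=m$.

At level $n=\lceil h_i\rceil\le T$, we have $2\epsilon_n\le h_i^{-1/2}/4$. At that level, feasibility has also been determined if $i\in\mathrm{OPT}\cup I$. It follows that $l_i(n)>\theta^*$ for $i\in\mathrm{OPT}$ and $u_i(n)\le\theta^*$ for $i\notin\mathrm{OPT}$.

By nesting, at every level the items in $G^*$ have $u_i>\theta^*$ and the other items have $l_i\le\theta^*$. So $\theta^*$ is always plausible, and
$$w(\theta^*)\le\sum_i\lceil h_i\rceil\le2H,\qquad W_t\le2H.\tag{5}$$

**Step 3: correctness.** Suppose that the algorithm stops with threshold $\theta$. The set $G$ of items with $l_i>\theta$ has size $m$, and all other items have $u_i\le\theta$. If $G\ne G^*$, take $i\in G\setminus G^*$ and $j\in G^*\setminus G$. Then
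$$\theta<l_i\le\theta^*<u_j\le\theta,$$
which is impossible. Thus $\widehat O=\mathrm{OPT}$.

Only infeasible arms can have $u_i=-3$, so $\widehat I$ is valid. A feasible arm in $\widehat S$ is suboptimal because it is not in OPT. An infeasible arm $j\in\widehat S$ has never been found infeasible, so its level is below $T$ and $-1/2\le\rho_j\le u_j\le\theta$. Then $G$ contains no dummy, and its $m$ arms satisfy $\rho_i\ge l_i>\rho_j$. So $j$ is suboptimal as well.

**Step 4: the number of batches.** Write $W_t=KC^{s_t}$, and suppose that the algorithm does not stop after batch $t$. Let $\theta$ attain the minimum in line 4 at that time. It was plausible at all earlier times. Let $a_q$ be the size of $U(\theta)$ after batch $q$, so that $K\ge a_0\ge\dots\ge a_t\ge1$.

Fix $q\in[t]$. Every arm that is in $U(\theta)$ before batch $q$ has $p_i\le a_{q-1}$. It therefore reaches level at least $\min\{T,CW_{q-1}/a_{q-1}\}$. An arm at level $T$ has a one-point interval and is not in $U(\theta)$, while each arm still in $U(\theta)$ contributes its full level to $w(\theta)$. Since $a_q\ge1$, we obtain
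$$\frac{CW_{q-1}}{a_{q-1}}<T,\qquad a_q\,\frac{CW_{q-1}}{a_{q-1}}\le W_t.\tag{6}$$

The second inequality and $a_q\le a_{q-1}$ give
$$a_q\le a_{q-1}C^{-(s_{q-1}+1-s_t)_+}.$$
Multiplying over $q\le t$ and using $a_t\ge1$ proves (2). Multiplying over $q\le t-1$ and using the first inequality of (6) with $q=t$ proves (1).

Hence, if batch $b$ is started, $(s_0,\dots,s_{b-1})$ is stalling. For finite $T$, this gives $b\le\beta(x,y)$. For any $T$, apply Lemma 3 with $n=b$, $g\equiv x+\frac12$ and $Z=1+\log_C(2H/K)$, as permitted by (2) and (5). This gives the second bound on $b$.

**Step 5: the number of pulls.** By Lemma 2 and (5), the final levels satisfy
$$\sum_in_i\le K+\sum_{t=1}^b2CW_{t-1}\log(eK)\le5bCH\log(eK).$$
No level exceeds $\bar n$. The bound on $\tau=\sum_iM_{n_i}$, where $M_0=0$, follows. $\blacksquare$

Finally, consider the variant with $W_t\equiv2H$. Apply Step 4 to $\theta^*$, for which (5) again gives (6). Then $a_q\le a_{q-1}/C$. Failure to stop after batch $t$ thus implies $T>2CH/a_{t-1}\ge C^t$, that is, $t<y$.

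## C Proof of Lemma 1

The definitions show that
$$\phi_t\le s_t+\psi_t,\quad\text{with equality if }s_t\le s_{t-1}+1,\quad\text{and }\psi_t=0\text{ otherwise.}\tag{7}$$
Note also that $A(x,y)=2\int_0^y\min(x,z)\,dz$.

**Upper bound.** Take a stalling sequence of length $B$. Condition (1) at time $t+1$ gives $s_t<y-1$ for $t<B$. Then (1), (2) and (7) give $\psi_t\le\min(x,y-s_t)$ for $t<B$. Apply Lemma 3 with $n=B$, $Z=y$ and $g(z)=\min(x,y+1-z)+\frac12$. This yields
$$B\le y+2\int_0^y\min(x,z+1)\,dz\le A(x,y)+3y.\tag{8}$$

**Lower bound.** Let $Y=y-\frac12$ and define, on $[0,Y]$,
$$F(s)=\int_0^s2\min(x,Y-z)\,dz.$$
Put $s_t=F^{-1}(t)$ for the integers $0\le t\le F(Y)=A(x,Y)$. Since $F^{-1}$ is increasing,
$$\psi_t\le\int_0^t(F^{-1}(u)+1-s_t)_+\,du\le\int_0^12(1-v)\min(x,Y-s_t+v)\,dv\le\min\{x,\ Y-s_t+\tfrac13\}.$$
So (2) holds, and (7) gives $\phi_t\le Y+\frac13<y$. The sequence is stalling, and therefore
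$$\beta(x,y)>A(x,y-\tfrac12)\ge A(x,y)-y.\qquad\blacksquare\tag{9}$$

## D Proof of Theorem 3

For the upper bounds, run TF-Batch with confidence parameter $\delta/T$ and halt it after $\beta(x,y)$ batches. No arm exceeds level $T$, so the failure event contributes at most $cK\log(KT/\delta)$ to $\mathbb E[\tau]$. Since $H\ge K$, Theorem 2 shows that this algorithm is $\delta$-PAC-EXPLANATORY with overhead at most
$$c\,\beta(x,y)\,C\log(eK)\log(KT/\delta).\tag{10}$$
The lower bounds apply to all $\delta$-PAC algorithms, so both criteria are covered.

**(a)** If $K\ge T$, then $x\ge y$, and (7) shows that (1) implies (2). So a stalling sequence of length $B$ exists if and only if $y>y_B$. Note that $y_B\ge\phi_1=1$.

Taking $C=T^{1/y_B}$ gives $\beta\le B$, and (10) proves the upper bound. For the lower bound, apply Theorem 1 with $1<C<T^{1/y_B}$ and let $C$ increase to that value.

By (8), $B\le y^2+3y$ for every $y>y_B$, so $y_B\ge\sqrt B-\frac32$. By (9) at $y=y_B$, we have $(y_B-\frac12)^2<B$.

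**(b) and (c)** Let $\Lambda=\log(KT)$. Use $C=\Gamma/\Lambda^5$ for the upper bound and $C=\Gamma\Lambda^{23}$ for the lower bound. In both regimes and for both choices, $C\to\infty$. Lemma 1 then gives $\beta\le\Lambda^2\le K/4$ eventually.

With the first choice, (10) is $O(C\Lambda^4)$, which is eventually at most $\Gamma$. So $B^*(\Gamma)\le\beta$. With the second choice, Theorem 1 eventually applies with $B=\beta-1$. So $B^*(\Gamma)\ge\beta$.

For both choices, $x,y\to\infty$. Since $A(x,y)\ge y\min(x,y)$, Lemma 1 gives
$$\beta=(1+o(1))\,\frac{(\log T)^2-(\log(T/K))_+^2}{(\log C)^2}.$$
In (b), $\log C=(1+o(1))\log\Gamma$. In (c), $\log C=\Theta(\log\log T)$. $\blacksquare$

**The entries of Table 1.** We have $y_1=1$, and the sequence $(0,0,1)$ shows that $y_2=1$. The sequences
$$(0,0,\tfrac12,2),\qquad(0,0,\tfrac14,\tfrac34,2),\qquad(0,0,\tfrac1{12},\tfrac7{12},\tfrac{11}{12},2)$$
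give $y_3\le\frac32$, $y_4\le\frac74$ and $y_5\le\frac{23}{12}$. For the reverse inequalities, use $\phi_B\ge1+s_{B-1}$ for the last term, and for the earlier terms use
$$\phi_2\ge2-s_2,\qquad\phi_3\ge3+s_2-2s_3,\qquad\phi_4\ge4+s_2+s_3-3s_4.$$
Average $\phi_2,\dots,\phi_B$ with weights proportional to $(1,1)$, $(1,1,2)$ and $(3,1,2,6)$, respectively. All of the $s_t$ cancel, and the same three values remain.
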